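# An Exactly Unbiased Generalized Wang–Landau Algorithm

Claude

*Autonomous unpublished manuscript*

The Wang–Landau algorithm changes its target at every iteration, and the resulting bias is usually removed by sending the modification factor $\delta$ to 0. We show that the cumulative version of Liang's generalized algorithm can be run with no bias at all, provided that the reference distribution (say, a uniform distribution or a prior) can be sampled directly. Let $\log(1+\delta)$ be exponentially distributed, with any mean, and measure time by the total weight deposited. With the independence proposal, the state then has exactly the reference distribution at every time. The same holds for arbitrary Markov kernels that preserve this distribution on the sublevel sets, if one state is stored per level. We prove two converses. For the independence sampler on two subregions, no other law of $\delta$ and no other value of Liang's parameter $\rho$ is always exact. On a finite space with one state per subregion, we determine the reversible proposals that are always exact without storage. For the stored-state algorithm we also give a Poisson bound on the work per level and, when $E\log(1+\delta)<1$, a finite-sample variance bound. These yield the Monte Carlo rate with a modification factor that is never reduced.

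KEY WORDS: $1/k$-ensemble sampling; Adaptive Markov chain Monte Carlo; Multilevel splitting; Normalizing constant; Unbiased estimation; Wang–Landau algorithm.

## 1. INTRODUCTION

Let $\mu$ be a probability distribution on a standard Borel space $\mathcal X$, with density proportional to a working function $\psi$. We wish to estimate

$$\mu(h)=\int_{\mathcal X}h(x)\,\mu(dx) \tag{1}$$

when $h$ is concentrated on a set of very small probability. If $\mu$ is uniform and $h=\exp(-H/t)$ for an energy $H$, then (1) is a partition function up to a known factor. If $\mu$ is a prior and $h$ a likelihood, then (1) is a marginal likelihood.

The algorithm of Wang and Landau (2001), abbreviated WL, divides $\mathcal X$ into subregions and penalizes each subregion as soon as it is visited, by multiplying its weight by $1+\delta$. The penalty drives the sampler into rare subregions. It also correlates the weights with the current state, which biases the estimates. The standard remedy is to let $\delta\to0$.

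The generalized Wang–Landau (GWL) algorithm of Liang (2005) has an extra parameter $\rho$, which passes the penalty on to the subregions of higher energy. Liang found $\rho>0$ useful for optimization and advised $\rho=0$ for estimation. We ask whether any member of this family can be unbiased after a finite run, with the penalty applied at every iteration and never weakened.

The answer is yes, and the member is $\rho=1$. Two changes are needed: $\log(1+\delta)$ is drawn from an exponential distribution, and the run is stopped when the total weight reaches a preset value. For the independence proposal nothing else changes. For general Markov kernels the sampler must also remember the states through which it descended. In both cases we assume that $\mu$ can be sampled directly, but we make no assumption on mixing (Theorem 1). Theorems 2 and 3 show, in two basic settings, that the cumulative update, the exponential law, and a restriction on memoryless proposals are necessary. Theorems 4 and 5 bound the work and the variance.

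The article is organized as follows. Section 2 reviews the GWL algorithm and related work. Section 3 describes the exact algorithm and states the main theorems. Section 4 compares it with the WL algorithm in a solvable example. Section 5 treats its use in Monte Carlo integration, and Section 6 gives a brief discussion. All proofs are in the Appendix.

## 2. THE GWL AND RELATED ALGORITHMS: A LITERATURE REVIEW

### 2.1 The $\rho$-GWL Algorithm

Partition $\mathcal X$ into $E_1,\dots,E_m$, usually in order of increasing energy, with $m\ge2$ and $\mu(E_1)>0$. Let $I(x)$ be the index of the subregion containing $x$, and write

$$D_i=E_1\cup\dots\cup E_i,\qquad F_i=\mu(D_i),\qquad \mu_i=\mu(\cdot\mid D_i).$$

The algorithm maintains weights $G_1,\dots,G_m$, with initial values $a_1,\dots,a_m$. Iteration $k$ starts from a state $x_k$ and has two steps:

a. Weight updating: With $j=I(x_k)$, put $W_k=\delta_kG_j$. Add $\rho^{i-j}W_k$ to $G_i$ for $i=j,\dots,m$.

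b. Sampling: Draw $x_{k+1}$ by a move that preserves the trial distribution, which is proportional to $\mu(dx)/G_{I(x)}$.

Liang (2005) used one Metropolis–Hastings (MH) step in b. If its proposal $T$ is reversible with respect to $\mu$, then a proposed state $x^*$ is accepted with probability

$$\min\{1,\;G_{I(x_k)}/G_{I(x^*)}\}. \tag{2}$$

The case $\rho=0$ is the WL algorithm. The case $\rho=1$ learns the $1/k$-ensemble of Hesselbo and Stinchcombe (1995); see also Liang (2004). Every $\rho>0$ reduces to $\rho=1$ on replacing $G_i$ by $\rho^{-i}G_i$ and $\psi$ by $\rho^{-I}\psi$. Our positive results therefore cover every $\rho>0$, with this change of reference distribution and initial weights.

### 2.2 Convergence Theory

Consistency with vanishing gains was proved by Liang, Liu, and Carroll (2007), Atchadé and Liu (2010), and Fort, Jourdain, Kuhn, Lelièvre, and Stoltz (2015). Liang (2010) treated trajectory averaging, also with vanishing gains. At a fixed gain, Zhou and Bhatt (2005) studied the fluctuations of the weights, and Jacob and Ryder (2014) proved that suitable updates reach a flat histogram in finite time. For the related method of metadynamics, long-run averages at a fixed gain are correct under an adiabatic assumption and can be wrong without it (Bussi, Laio, and Parrinello 2006; Jourdain, Lelièvre, and Zitt 2021).

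None of these results gives an unbiased estimate from a finite run, and we know of no earlier result that does so for a WL update. One can protect the target by adapting only at regeneration times (Gilks, Roberts, and Sahu 1998), but this gives up the immediate penalty.

### 2.3 Slice Sampling and Splitting

Polson and Scott (2014) related the $1/k$-ensemble to slice sampling and nested sampling. The closest algorithm to ours is the split sampler of Birge, Chang, and Polson (2012). It combines a slice step with a cumulative weight update of decreasing gain, and its justification is asymptotic. The reading of importance weights as holding times appears in Malefaki and Iliopoulos (2008).

Unbiasedness is well known for methods that split a population of particles (Zhang, Jasnow, and Zuckerman 2010; Botev and Kroese 2012; Bréhier, Gazeau, Goudenège, Lelièvre, and Rousset 2016). Two such methods tune themselves from running averages: flatPERM (Prellberg and Krawczyk 2004) and the particle cascade (Paige, Wood, Doucet, and Teh 2014). Paige et al. proved unbiasedness and reported that the population can explode.

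Our proof shows that a single GWL walker, in the right clock, traverses a splitting tree depth first. The use of one invariant kernel per level is taken from generalized splitting. Our variance calculation follows pairs of states back to their last common level, in the spirit of Cérou, Del Moral, and Guyader (2011).

## 3. EXACT GENERALIZED WANG–LANDAU ALGORITHM

Put $s_0=0$ and $s_k=W_1+\dots+W_k$, and define

$$X(s)=x_k\qquad\text{for } s_{k-1}\le s<s_k .$$

We call $s$ the *weight time*. We call the algorithm *exact* if, started from $x_1\sim\mu$, it satisfies $X(s)\sim\mu$ for every $s\ge0$. For $\rho=1$, linear interpolation of the weights gives

$$G_i(s)=a_i+\int_0^s 1\{X(r)\in D_i\}\,dr. \tag{3}$$

Fix a gain $\gamma>0$, and take the modification factors to be

$$\delta_k=e^{\gamma\xi_k}-1,\qquad \xi_1,\xi_2,\dots\ \text{independent standard exponential variables}. \tag{4}$$

We consider two sampling steps. The *independence step* is one MH step (2) with proposal $T(x,\cdot)=\mu$.

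The *ladder step* uses Markov kernels $P_1,\dots,P_m$, where $P_i$ acts on $D_i$ and preserves $\mu_i$, and $P_m(z,\cdot)=\mu$. For $i<m$, the kernel $P_i$ may be any fixed number of MH moves for $\mu$ in which proposals outside $D_i$ are rejected. The sampler stores a ladder $(z_m,\dots,z_0)$ whose last entry $z_0=x$ is the current state, and proceeds as follows:

b1. Draw $U$ uniformly on $(0,1)$, and put $J=\max\{i: G_i\le G_{I(x)}/U\}$.

b2. Starting with $i=J$, draw $z_{i-1}\sim P_i(z_i,\cdot)$. If $z_{i-1}\in E_i$, copy it into all lower entries and stop. Otherwise decrease $i$ by 1 and draw again.

We call b2 a *regrowth from level $J$*. The first ladder is obtained by drawing $z_m\sim\mu$ and regrowing from level $m$. If $P_i(z,\cdot)=\mu_i$ for all $i$, then no storage is needed, and the step is the slice sampler that draws $x\sim\mu_J$.

Let $Q_i(z,\cdot)$ equal $P_i(z,\cdot)$ for $z\in D_i$ and the point mass at $z$ otherwise. A regrowth draws $z_{i-1}\sim Q_i(z_i,\cdot)$ for $i=J,\dots,1$. The kernels $Q_1,\dots,Q_i$ map $D_i$ into itself and fix every point outside it. Hence

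$$\mu Q_i=\mu,\qquad\text{and}\qquad z_0\in D_i\iff z_i\in D_i. \tag{5}$$

The ladder step is a valid sampling step. Let $\bar\mu$ be the law of the first ladder, and put $1/G_{m+1}=0$. For fixed nondecreasing weights, b1 and b2 are Gibbs updates of the measure $\bar\mu(dz)\,1\{z_j\in D_j\}(1/G_j-1/G_{j+1})$ on pairs $(z,j)$. The marginal of $z_0$ under this measure is the trial distribution.

**Theorem 1.** Let $\rho=1$ and $0<a_1\le\dots\le a_m$, and let the modification factors be given by (4), with any $\gamma>0$. Then the GWL algorithm is exact, both with the independence step and with the ladder step.

The reason is a cancellation. In weight time, moves that can carry the walker out of $D_i$ occur at a rate that depends only on $G_i,\dots,G_m$. By (3), these weights record how long the walker has been in $D_i$, but not where in $D_i$ it has been.

For a probability density $\omega$ on a bounded interval $[0,S]$, define

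$$\hat\mu_\omega(h)=\int_0^S\omega(s)h(X(s))\,ds=\sum_k h(x_k)\int_{s_{k-1}}^{s_k}\omega(s)\,ds. \tag{6}$$

**Corollary 1.** Under the conditions of Theorem 1, $E\hat\mu_\omega(h)=\mu(h)$ for every $\mu$-integrable $h$. In particular, $EG_i(S)=a_i+SF_i$ for all $i$ and $S$.

For uniform $\omega$, (6) is the self-normalized importance sampling estimator with weights $W_k$, the last weight being shortened so that the total is $S$. The last assertion is a finite-time counterpart of the limit in Liang's theorem 1.

We now turn to necessity. We require exactness for all nondecreasing initial weights, which is natural because a GWL stage inherits its weights from the preceding stage.

**Theorem 2.** Let $m=2$ and $\rho\ge0$, and use the independence step. Let the $\delta_k$ be independent and identically distributed positive variables, possibly constant. The algorithm is exact for all $\mu(E_1)\in(0,1)$ and all $0<a_1\le a_2$ if and only if $\rho=1$ and $\log(1+\delta_k)$ is exponentially distributed.

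**Theorem 3.** Let $\mathcal X=\{1,\dots,m\}$, $E_i=\{i\}$, and $\mu(i)>0$ for all $i$. Let $\rho=1$, let (4) hold for some $\gamma>0$, and use one MH step (2) with a $\mu$-reversible proposal $T$. The algorithm is exact for all $0<a_1\le\dots\le a_m$ if and only if

$$T(x,z)=T(y,z)\qquad\text{whenever } x<y<z \text{ and } T(x,y)>0. \tag{7}$$

For a global proposal, (7) says that $T(x,y)=\mu(y)\,c_{\max(x,y)}$ for $x\neq y$ and some constants $c_j$. The nearest-neighbor walk on $1,\dots,m$ violates (7) when $m\ge3$. Thus a general local proposal cannot simply be inserted into (2), and some device such as the ladder is needed.

## 4. AN ILLUSTRATIVE EXAMPLE

Take $m=2$, $w=\mu(E_1)\in(0,1)$, $a_1=a_2=1$, the independence step, and the modification factors (4). We compare $\rho=1$ with $\rho=0$.

For $\rho=1$, the proof of Theorem 1 shows that the subregion is redrawn from $(w,1-w)$ at rate $1/\{\gamma(1+s)\}$. The indicators of $E_1$ at times $r<s$ therefore have covariance $w(1-w)\{(1+r)/(1+s)\}^{1/\gamma}$. The estimate $\hat w=\{G_1(S)-1\}/S$ satisfies

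$$E\hat w=w\quad\text{for all }S,\qquad \lim_{S\to\infty}\operatorname{var}(\hat w)=\frac{\gamma}{1+\gamma}\,w(1-w).$$

The error saturates, as it does for the WL algorithm, but it consists entirely of variance and can be averaged away.

For $\rho=0$, the estimate is $\pi=G_1/(G_1+G_2)$. Let iteration $k$ last for time $\xi_k$. Then $y=\log(G_1/G_2)$ moves with velocity $\gamma$ in $E_1$ and $-\gamma$ in $E_2$. With $M=\max(\pi,1-\pi)$, the walker leaves $E_1$ at rate $(1-w)\pi/M$ and leaves $E_2$ at rate $w(1-\pi)/M$. This is a one-dimensional zig-zag process (Bierkens and Roberts 2017). Its stationary equations are solved by giving each velocity the density $p(y)/2$, where

$$\gamma\,p'(y)=(w-\pi)\,p(y)/M .$$

The density $p$ has exponential tails. Integration by parts gives the equilibrium bias

$$E\pi-w=-\gamma\int Mp'\,dy=\gamma\int_0^\infty\pi(1-\pi)\{p(y)-p(-y)\}\,dy .$$

The derivative of $\log\{p(y)/p(-y)\}$ is $(2w-1)/(\gamma M)$, so the bias has the sign of $w-1/2$. Unless $w=1/2$, the WL estimate of $w$ is biased in equilibrium at every gain.

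## 5. USE OF THE EXACT ALGORITHM IN MONTE CARLO INTEGRATION

By Corollary 1, a single run gives nonnegative unbiased estimates of a marginal likelihood, or of a partition function at all temperatures. Independent runs can be averaged, and the estimates can be used in pseudo-marginal algorithms (Andrieu and Roberts 2009).

It remains to bound the cost and the error. Throughout this section we use the ladder step, with $\rho=1$, $a_i=1$, and the modification factors (4).

### 5.1 Work per Level

Let $N_i(S)$ be the number of draws from $P_i$ up to weight time $S$, including those for the first ladder.

**Theorem 4.** For each $i$ there is a unit-rate Poisson process $\Pi_i$ (in general dependent on $G_i$) such that

$$N_i(S)=1\{X(S)\in D_i\}+\Pi_i\big(\gamma^{-1}\log G_i(S)\big). \tag{8}$$

Hence $N_i(S)-1$ is stochastically dominated by a Poisson variable with mean $\gamma^{-1}\log(1+S)$. Moreover,

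$$EN_i(S)=F_i+\gamma^{-1}E\log G_i(S)\le F_i+\gamma^{-1}\log(1+SF_i). \tag{9}$$

For the slice sampler, the expected number of iterations begun in $E_i$ by time $S$ is $EN_i(S)\,\mu(E_i)/F_i$.

Thus the work cannot explode, however poor the kernels or the current weights may be. The last assertion is a finite-time form of the visiting frequencies in Liang's equation (10).

### 5.2 Variance

For $h\in L^2(\mu)$, put $h_0=h$, $h_i=Q_ih_{i-1}$, and

$$\sigma_i^2=\mu(h_{i-1}^2)-\mu(h_i^2).$$

The $\sigma_i^2$ are nonnegative and sum to the variance of $h$ under $\mu$. We measure the quality of the kernels by

$$\theta_j=\max_{i\le j}\ \sup_{z\in D_j}\frac{Q_j\cdots Q_1(z,D_i)}{F_i},\qquad \Lambda=\sum_{j=1}^{m-1}\theta_j\,\mu(E_{j+1}). \tag{10}$$

These quantities are always finite. If $P_j(z,\cdot)\le\kappa\mu_j$ for all $j$ and $z\in D_j$, then $\theta_j\le\kappa/F_j$, and so

$$\Lambda\le\kappa\sum_{j<m}(F_{j+1}/F_j-1).$$

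For the slice sampler this is an equality with $\kappa=1$.

**Theorem 5.** Let $0<\gamma<1$ and $\beta=\gamma/(1-\gamma)$. If $\omega$ is bounded and nonincreasing and $h\in L^2(\mu)$, then

$$\operatorname{var}\hat\mu_\omega(h)\le 2\beta e^{\beta\Lambda}\sum_{i=1}^m\sigma_i^2\int_0^S\omega(s)^2(1+F_is)\,ds. \tag{11}$$

The weights grow geometrically, so the appropriate trajectory average is uniform in the logarithm of the weight time.

**Corollary 2.** Let $0<\gamma<1$, $b\ge1/F_1$, and $n>0$. Take $S=b(e^{\gamma n}-1)$ and $\omega(s)=1/\{\gamma n(b+s)\}$. Then $EN_i(S)\le1+n+\gamma^{-1}\log b$ for every $i$. For $h\in L^2(\mu)$, the estimate $\hat\mu_\omega(h)$ is unbiased and

$$\operatorname{var}\hat\mu_\omega(h)\le\frac{2e^{\beta\Lambda}}{(1-\gamma)n}\sum_{i=1}^mF_i\sigma_i^2 . \tag{12}$$

In particular, $\hat F_k=\hat\mu_\omega(1_{D_k})$ satisfies

$$\frac{\operatorname{var}\hat F_k}{F_k^2}\le\frac{2\Lambda e^{\beta\Lambda}}{(1-\gamma)n},\qquad k=1,\dots,m. \tag{13}$$

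So the error is of order $n^{-1/2}$, with about $n$ draws per level, at a fixed gain. If $\Lambda\le\Lambda^*$, then the choices $\gamma=1/(1+\Lambda^*)$ and $n=2e(1+\Lambda^*)/\epsilon^2$ give every $\hat F_k$ a relative standard error of at most $\epsilon$.

For comparison, the product estimator of $F_1$ based on $n$ independent draws from each $\mu_i$ has relative variance $\prod_{j<m}\{1+(F_{j+1}/F_j-1)/n\}-1$. For the slice sampler this is at least $\Lambda/n$, so (13) is within the factor $2e^{\beta\Lambda}/(1-\gamma)$ of it.

## 6. DISCUSSION

The contraction estimate in Liang (2005, sec. 7) deteriorates as $\rho$ and $m$ grow, which led to the advice that $\rho=0$ be used for estimation. Our results give two reasons to consider $\rho=1$.

First, the cumulative update can be made exact. With the independence step the WL update cannot, even on two subregions.

Second, for the slice sampler a fine partition does no harm. Put $L=\log(1/F_1)$, and suppose that $L\ge1$ and $F_{j+1}\le2F_j$ for all $j$. Then $\Lambda\le L/\log2$ and $\sum_i\mu(E_i)/F_i\le1+L$. By Theorem 4 and Corollary 2, relative standard error $\epsilon$ for every $F_k$ is attained with $O(L^2/\epsilon^2+L^3)$ expected iterations, whatever the value of $m$.

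The results have limitations. The reference distribution must be sampled directly. The ladder step restarts each draw from a stored state, so it explores differently from an ordinary MH walk. Exactness does not guarantee accuracy, because $\Lambda$ can be very large for slowly mixing kernels. We have not compared the two kinds of walk numerically.

## APPENDIX: PROOFS

### Proof of Theorem 1 and Corollary 1

By (3), $G_i(s)$ is nondecreasing in $i$. An iteration that starts with $G_{I(x)}=g$ lasts longer than $u$ in weight time with probability

$$P(g\delta_k>u)=(1+u/g)^{-1/\gamma}=\exp\Big\{-\int_0^u\frac{dr}{\gamma(g+r)}\Big\}. \tag{A.1}$$

Hence sampling steps occur with intensity $1/\{\gamma G_I(s)\}$, where $I=I(X(s-))$. In b1, $P(J=j)=G_I(1/G_j-1/G_{j+1})$ for $j\ge I$. The factor $G_I$ cancels. Let $Z_i(s)$ be entry $i$ of the ladder at time $s$. By (5), regrowths from level $j$ occur with intensity

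$$r_j(s)=\frac{1\{Z_j(s-)\in D_j\}}{\gamma}\Big\{\frac1{G_j(s)}-\frac1{G_{j+1}(s)}\Big\},\qquad G_j(s)=a_j+\int_0^s1\{Z_j(r)\in D_j\}\,dr. \tag{A.2}$$

The independence step accepts $x^*\sim\mu$ when $U\le G_I/G_{I(x^*)}$, that is, when $x^*\in D_J$. Given $J$, it therefore draws from $\mu_J$ with probability $F_J$ and otherwise does nothing. A regrowth from level $J$ with $P_i(z,\cdot)=\mu_i$ also returns a fresh draw from $\mu_J$, because $\mu_JQ_i=\mu_J$ for $i<J$. So for the independence step, $X$ has the law of $Z_0$ in this ladder process, with $r_j$ multiplied by the constant $F_j$. The argument below covers both cases.

Let $\mathcal T_i$ consist of 0 and the times of regrowths from levels $j\ge i$, so that $\mathcal T_m\subset\dots\subset\mathcal T_1$. An *$i$-block* is an interval $[t,t')$ between consecutive points of $\mathcal T_i$. Both $Z_i$ and $Z_{i-1}$ are constant on each $i$-block.

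**Lemma A.1.** There are $\sigma$-fields $\mathcal F_m\subset\dots\subset\mathcal F_0$ such that the whole path $Z_i$ is $\mathcal F_i$-measurable, as is $\mathcal T_i$ for $i\ge1$. Given $\mathcal F_i$, the values of $Z_{i-1}$ on different $i$-blocks are independent, with respective laws $Q_i(Z_i,\cdot)$.

*Proof.* The intensities (A.2) are bounded by $1/(\gamma a_1)$, so we may construct the process by thinning. For each level take an independent Poisson process of candidate times with this rate. Give each candidate a uniform variable that decides whether it is kept. Give each candidate, and also time 0, independent uniform marks $u_1,\dots,u_m$. A draw from $Q_i(z,\cdot)$ at that time is realized as $\chi_i(z,u_i)$ for a fixed measurable map $\chi_i$.

Let $\mathcal F_i$ be generated by $z_m$, all candidate times and thinning variables, and all marks $u_l$ with $l>i$. The path $Z_m\equiv z_m$ is $\mathcal F_m$-measurable. Suppose that $Z_i,\dots,Z_m$ are $\mathcal F_i$-measurable. By (A.2), so are $r_i,\dots,r_m$, and hence so is $\mathcal T_i$. On the $i$-block that starts at $t$, we have $Z_{i-1}=\chi_i(Z_i(t),u_i)$, with the mark $u_i$ attached to $t$. Thus $Z_{i-1}$ is $\mathcal F_{i-1}$-measurable, which completes the induction. The marks $u_i$ are independent of each other and of $\mathcal F_i$, which gives the conditional law. ∎

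We have $Z_m(s)\sim\mu$. If $Z_i(s)\sim\mu$, then Lemma A.1 and (5) give $Z_{i-1}(s)\sim\mu Q_i=\mu$. Hence $X(s)=Z_0(s)\sim\mu$. Corollary 1 follows from Fubini's theorem and (3). ∎

### Proof of Theorem 2

Sufficiency is part of Theorem 1. For necessity, write $w=\mu(E_1)$ and $\delta=\delta_1$.

If $x_1\in E_2$, then the first iteration has length $a_2\delta$, the weights become $(a_1,a_2+a_2\delta)$, and the next proposal is accepted. A new run then starts from $\mu$ with nondecreasing weights. By exactness of that run,

$$P\{X(s)\in E_1\mid x_1\in E_2\}=wP(a_2\delta\le s).$$

Exactness of the original run now gives

$$P\{X(s)\in E_1\mid x_1\in E_1\}=1-(1-w)P(a_2\delta\le s). \tag{A.3}$$

Let $\tau(a_1,a_2)$ be the weight time at which a walker started in $E_1$ leaves it, when all proposals fall in $E_2$. Because $W_k\ge a_1\delta_k$, the number of proposals by time $s$ is bounded by a finite variable that depends only on the $\delta_k$. As $w\to0$, all of these proposals fall in $E_2$ with probability tending to 1. The left side of (A.3) thus tends to $P(\tau>s)$, and

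$$\tau(a_1,a_2)\overset{d}{=}a_2\delta\qquad\text{for all }0<a_1\le a_2. \tag{A.4}$$

Take $a_1=1$ and $a_2=1+\eta$ with $\eta\ge0$. The first iteration has length $\delta$. Given $\delta$, the walker then stays in $E_1$ with probability

$$\frac{\{\eta+(\rho-1)\delta\}^+}{1+\eta+\rho\delta}. \tag{A.5}$$

Suppose that $\rho>1$, and take $\eta=0$. Then $\tau\ge\delta$, with strict inequality with positive probability. This contradicts (A.4).

Suppose that $\rho<1$. By (A.5), $P(\tau\ne\delta)\le\eta P\{(1-\rho)\delta<\eta\}=o(\eta)$ as $\eta\downarrow0$. Then (A.4) gives $Ee^{-(1+\eta)\delta}=Ee^{-\delta}+o(\eta)$. This is impossible, because $E(\delta e^{-\delta})>0$.

Hence $\rho=1$. Put $V=1+\delta$ and $\varphi_n=EV^{-n}$ for integers $n\ge1$. By (A.4), $E(a_2+\tau)^{-n}=a_2^{-n}\varphi_n$. After the first iteration the weights are $(V,V+\eta)$, and the walker stays with probability $\eta/(V+\eta)$. Applying (A.4) to the rest of the run, we obtain

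$$(1+\eta)^{-n}\varphi_n=E\Big[(V+\eta)^{-n}\Big\{1-\frac{\eta}{V+\eta}(1-\varphi_n)\Big\}\Big].$$

Because $V\ge1$, we may differentiate at $\eta=0$ under the expectation. This gives $n\varphi_n=(n+1-\varphi_n)\varphi_{n+1}$, or

$$\frac1{\varphi_{n+1}}-1=\frac{n+1}{n}\Big(\frac1{\varphi_n}-1\Big).$$

Thus $\varphi_n=1/(1+n\gamma)$ with $\gamma=1/\varphi_1-1>0$. These are the moments of $e^{-\gamma\xi_1}$. The bounded variable $1/V$ is determined in law by its moments, so (4) holds. ∎

### Proof of Theorem 3

Write $x\vee y=\max(x,y)$. By (A.1) and (2), $X$ jumps from $x$ to $y\ne x$ with intensity

$$T(x,y)/\{\gamma G_{x\vee y}(s)\}. \tag{A.6}$$

*Necessity.* Let $\ell_j(s)$ be the time spent outside $D_j$ up to $s$, so that $G_j(s)=a_j+s-\ell_j(s)$. As $s\downarrow0$,

$$\varepsilon_j(s):=\frac1{G_j(s)}-\frac1{a_j+s}=\ell_j(s)\{a_j^{-2}+O(s)\}.$$

Assume exactness, and insert $1/G_j=1/(a_j+s)+\varepsilon_j$ into the forward equation for $P\{X(s)=x\}$. The deterministic terms cancel by reversibility. With $C(x,y)=\mu(x)T(x,y)$, what remains is

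$$\sum_{y\ne x}C(x,y)\big[E\{\varepsilon_{x\vee y}(s)\mid X(s)=y\}-E\{\varepsilon_{x\vee y}(s)\mid X(s)=x\}\big]=0. \tag{A.7}$$

For $z>x$ and $r<s$, (A.6) gives

$$P\{X(r)=z,\,X(s)=x\}=\frac{C(x,z)(s-r)}{\gamma a_z}+O(s^2).$$

Sum over $z>j$ and integrate over $r$. For $x\le j$ this yields

$$E\{\varepsilon_j(s)\mid X(s)=x\}=\frac{s^2}{2\gamma a_j^2}\sum_{z>j}\frac{T(x,z)}{a_z}+O(s^3).$$

The coefficient of $s^2$ in (A.7) must vanish, so

$$\sum_{y\ne x}\ \sum_{z>x\vee y}\frac{C(x,y)\{T(y,z)-T(x,z)\}}{a_{x\vee y}^2\,a_z}=0 .$$

The left side is a polynomial in $1/a_1,\dots,1/a_m$ that vanishes on an open set. For $x<y<z$, the coefficient of $a_y^{-2}a_z^{-1}$ is $C(x,y)\{T(y,z)-T(x,z)\}$. This proves (7).

*Sufficiency.* Join $x$ and $y$ by an edge when $T(x,y)>0$. For $0\le k\le m$, let $\mathcal P_k$ be the partition of $\mathcal X$ into the connected components of $D_k$ and the singletons $\{z\}$, $z>k$. For distinct cells $A$ and $B$ of $\mathcal P_k$, (7) implies that $T(x,B)$ has the same value $T(A,B)$ for all $x\in A$.

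By downward induction we construct a process $Y_k$ with values in $\mathcal P_k$ that has two properties. First, it jumps from $A$ to $B$ with intensity $T(A,B)/\{\gamma G_{\max(A\cup B)}(s)\}$. Here $G_k,\dots,G_m$ are computed from $Y_k$ by (3), which is possible because $D_k,\dots,D_m$ are unions of cells. Second, $P\{Y_k(s)=A\}=\mu(A)$ for all $s$. For $Y_m$, take a constant cell drawn from $\mu$.

Given $Y_k$, let $A^*$ be the cell of $\mathcal P_k$ that contains $k$. The partition $\mathcal P_{k-1}$ splits $A^*$ into $\{k\}$ and some components of $D_{k-1}$, and leaves the other cells unchanged. Put $Y_{k-1}=Y_k$ outside $A^*$. At the start of each sojourn in $A^*$, draw a subcell from $\mu(\cdot\mid A^*)$. During the sojourn, move between subcells at the rates $T(A,B)/\{\gamma G_k(s)\}$, using fresh randomness.

Jumps within $A^*$ have the required intensities, because each involves $\{k\}$. Exits go to states $z>k$, and $T(B,z)=T(A^*,z)$ for every subcell $B$. Entries come from states $z>k$, and reversibility gives $T(z,B)=T(z,A^*)\mu(B\mid A^*)$. This proves the first property for $Y_{k-1}$.

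Given the whole path $Y_k$, the rates within a sojourn are deterministic and satisfy detailed balance for $\mu(\cdot\mid A^*)$. Hence the conditional law of $Y_{k-1}(s)$ is $\mu(\cdot\mid Y_k(s))$, which proves the second property. Finally, $Y_0$ has the intensities (A.6), so it has the law of $X$. ∎

### Proof of Theorem 4

Call an $i$-block *active* if $Z_i\in D_i$ on it. Exactly one draw from $P_i$ is made at the start of each active $i$-block, and none at other times. On an active block, $G_i$ grows at unit rate. By (A.2), the block ends with intensity

$$\sum_{j\ge i}r_j(s)=\frac1{\gamma G_i(s)}. \tag{A.8}$$

Thus the increments of $\gamma^{-1}\log G_i$ over successive active blocks are independent standard exponential variables. Take them as the gaps of $\Pi_i$, appending independent gaps if the sequence is finite. Because $G_i$ is constant on the other blocks, the number of active blocks completed by time $S$ is $\Pi_i(\gamma^{-1}\log G_i(S))$. One more is in progress exactly when $X(S)\in D_i$. This proves (8), and the domination follows from $G_i(S)\le1+S$.

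By (A.8), the number of completed active blocks has compensator $\gamma^{-1}\log G_i(S)$. Together with Theorem 1, this gives the equality in (9). Jensen's inequality and Corollary 1 give the inequality.

Iterations begun in $E_i$ correspond one to one to draws from $P_i$ that fall in $E_i$. For the slice sampler, each draw does so with probability $\mu(E_i)/F_i$ given $\mathcal F_i$, and $N_i(S)$ is $\mathcal F_i$-measurable. This proves the last assertion. ∎

### Proof of Theorem 5

Let $R_i(r)$ be the time from $r$ to the end of its $i$-block. On $\{Z_i(r)\in D_i\}$, (A.8) shows that, given the history up to $r$, $R_i(r)$ exceeds $u$ with probability $\{1+u/G_i(r)\}^{-1/\gamma}$. Its conditional mean is therefore $\beta G_i(r)$. For every $f\ge0$ that vanishes outside $D_i$,

$$E\{f(Z_i(r))R_i(r)\}=\beta E\{f(Z_i(r))G_i(r)\}. \tag{A.9}$$

We next record some properties of (10). We have $\theta_1=1/F_1$, $\theta_m=1$, and $\theta_j\ge1/F_j$. Also $\theta_j\le\theta_{j-1}$. Indeed, for $i<j$ the ratio in (10) is an average under $Q_j$ of ratios bounded by $\theta_{j-1}$, and for $i=j$ it equals $1/F_j\le1/F_{j-1}$. For any numbers $u_1,\dots,u_m$, summation by parts gives

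$$\sum_{j=2}^mF_j(u_{j-1}-u_j)=F_1u_1-u_m+\sum_{j<m}\mu(E_{j+1})u_j. \tag{A.10}$$

So the nonnegative numbers $\lambda_j=F_j(\theta_{j-1}-\theta_j)$, $2\le j\le m$, sum to $\Lambda$. Put $A_i=\prod_{j>i}(1+\beta\lambda_j)$. Then

$$A_i=1+\beta\sum_{j>i}\lambda_jA_j\le e^{\beta\Lambda}. \tag{A.11}$$

**Lemma A.2.** If $f\ge0$ is $\mu$-integrable and vanishes outside $D_i$, then for every $t>0$,

$$E\int_0^tf(Z_i(s))G_i(s)\,ds\le A_i\,\mu(f)\int_0^t(1+F_is)\,ds. \tag{A.12}$$

*Proof.* For $i=m$ there is equality, because $G_m(s)=1+s$. Fix $i<m$, and assume the result for all larger indices.

Put $f_i=f$ and $q_i=1_{D_i}$. For $j>i$, put $f_j=Q_jf_{j-1}$ and $q_j=Q_jq_{j-1}$. Then $f_j$ vanishes outside $D_j$, and $\mu(f_j)=\mu(f)$. By Lemma A.1,

$$f_j(Z_j(s))=E\{f(Z_i(s))\mid\mathcal F_j\}. \tag{A.13}$$

Because $Q_l1_{D_i}=1_{D_i}$ for $l\le i$, we have $q_j=Q_j\cdots Q_11_{D_i}\le\theta_jF_i$ for $j\ge i$.

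Fix $r<s$. Let $K$ be the largest $j>i$ for which $\mathcal T_j$ meets $(r,s]$, and let $K=i$ if there is none. The event $\{K=j\}$ belongs to $\mathcal F_j$. On it, $r$ and $s$ lie in different $l$-blocks for $l=i+1,\dots,j$. Apply Lemma A.1 at these levels in turn, and then use the bound on $q_j$ and (A.13):

$$\begin{aligned}E\big[1\{K=j\}\,q_i(Z_i(r))f(Z_i(s))\big]&=E\big[1\{K=j\}\,q_j(Z_j(r))f_j(Z_j(s))\big]\\&\le\theta_jF_i\,E\big[1\{K=j\}f(Z_i(s))\big].\end{aligned}$$

Sum over $j\ge i$, and write

$$\theta_K=1+\sum_{j>i}(\theta_{j-1}-\theta_j)1\{K<j\}.$$

For $j>i$, the event $\{K<j\}=\{R_j(r)>s-r\}$ belongs to $\mathcal F_j$, and on it $Z_j(s)=Z_j(r)$. Using (A.13) again,

$$E\{q_i(Z_i(r))f(Z_i(s))\}\le F_i\mu(f)+F_i\sum_{j>i}(\theta_{j-1}-\theta_j)E\big[1\{R_j(r)>s-r\}f_j(Z_j(r))\big].$$

Now integrate over $0<r<s<t$. In the last term, the integral of the indicator over $s$ is at most $R_j(r)$, so (A.9) and the induction hypothesis apply. Because $G_i(s)=1+\int_0^sq_i(Z_i(r))\,dr$, the left side of (A.12) is at most

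$$\mu(f)\Big\{t+\frac{F_it^2}2+\beta\sum_{j>i}(\theta_{j-1}-\theta_j)A_j\,F_i\Big(t+\frac{F_jt^2}2\Big)\Big\}.$$

For $j>i$ we have $F_i(t+F_jt^2/2)\le F_j(t+F_it^2/2)$. The lemma now follows from (A.11). ∎

Put $M_i=\int\omega(s)h_i(Z_i(s))\,ds$, where $\omega=0$ beyond $S$. By Lemma A.1, $M_m,\dots,M_0$ is a square-integrable martingale, with $M_m=\mu(h)$ and $M_0=\hat\mu_\omega(h)$. Let $v_i=Q_i(h_{i-1}^2)-h_i^2$. This function is nonnegative, vanishes outside $D_i$, and has $\mu(v_i)=\sigma_i^2$. Summing over the $i$-blocks $B$, and using the monotonicity of $\omega$, we get

$$\operatorname{var}(M_{i-1}\mid\mathcal F_i)=\sum_B\Big(\int_B\omega\Big)^2v_i(Z_i(B))\le2\int\omega(r)^2R_i(r)\,v_i(Z_i(r))\,dr .$$

By (A.9), the right side has expectation $2\beta\int\omega(r)^2E\{v_i(Z_i(r))G_i(r)\}\,dr$. The nonincreasing function $\omega^2$ is, almost everywhere, a positive mixture of indicators of intervals $[0,t]$. So Lemma A.2 bounds this expectation by

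$$2\beta A_i\sigma_i^2\int\omega(r)^2(1+F_ir)\,dr.$$

Summing over $i$ and using (A.11) proves (11). ∎

*Proof of Corollary 2.* The bound on the work follows from (9), because $1+S\le be^{\gamma n}$. Because $bF_i\ge1$, we have $1+F_is\le F_i(b+s)$. The integral in (11) is therefore at most $F_i/(\gamma n)$, which gives (12).

For $h=1_{D_k}$, put $u_i=\mu(h_i^2)/F_k^2$. If $i\ge k$, then $h_i\le\theta_iF_k$ and $\mu(h_i)=F_k$, so $u_i\le\theta_i$. If $1\le i<k$, then $h_i=h$ and $u_i=1/F_k\le\theta_i$. Moreover, $\sigma_1^2=0$ and $F_1u_1\le1=u_m$. By (A.10), $\sum_iF_i\sigma_i^2\le F_k^2\Lambda$, and (13) follows. ∎
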